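\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\AAA}{\mathcal A}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\Ex}{\mathbb E}
\newcommand{\VC}{{\rm VC}}
\newcommand{\error}{{\rm error}}
\newcommand{\miss}{{\rm miss}}
\newcommand{\loss}{{\rm loss}}
\newcommand{\List}{{\rm List}}
\newcommand{\poly}{{\rm poly}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tT}{\widetilde\Theta}
\newcommand{\alg}[1]{\textit{#1}}

\begin{document}

\title{\Large Learning Privately When the Queries Are Observed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An \emph{active learner} decides whose labels to request, and these decisions can disclose private data. Beimel, Nissim, and Stemmer (SODA 2015) therefore defined \emph{transcript privacy}, which requires the list of queried individuals to be differentially private together with the hypothesis. They showed that it destroys the exponential saving in labels for threshold functions. Their definition guards against two parties at once: an observer who sees every query, and the other individuals, who see only the queries addressed to them.

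We ask how many labels it costs to guard against each party. We answer, up to polylogarithmic factors, for every privately learnable class $C$ and every $\epsilon$. Let $\Lambda$ be the optimal number of labels for actively learning $C$ to error $\alpha$ \emph{without} privacy. Against the observer, the answer (for small $\delta$) is $\Lambda+\frac{\VC(C)}{\alpha(e^\epsilon-1)}$. Against all the other individuals together, the answer is $\Lambda$, whatever the privacy parameters. Thus the whole price is paid for one bit: whether the protected individual was herself queried.

Both upper bounds come from a generic construction that works for pure and for approximate privacy, with an unlabeled pool of polynomial size. It relies on a combinatorial characterization of $\Lambda$, and on a technique for spreading the prior of the exponential mechanism evenly over clusters that depend on private data.
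\end{abstract}

\section{Introduction}

Suppose that a hospital holds the files of many patients and wants to learn to predict a disease, where each label requires a costly test. An \emph{active} learner reads the files and chooses whom to test, and for some concept classes this saves exponentially many tests. Balcan and Feldman~\cite{BF13} showed that such savings can be kept when the final hypothesis must be differentially private~\cite{DMNS06,KLNRS08}.

Beimel, Nissim, and Stemmer~\cite{BNS15} pointed out that the hypothesis is not all that leaves the hospital. Patients know that they were called in, and someone who watches the door sees every visit. They defined \emph{transcript-private} learners, which remain private when the sequence of queried indices is published, and proved two results about them. First, every privately learnable class of VC dimension $v$ has such a learner with $\tO(\frac v{\alpha\epsilon})$ labels, where $\alpha$ is the error and $\epsilon\le1$. This learner is semi-supervised, so it makes no use of its freedom to choose. Second, thresholds require $\Omega(1/\alpha)$ labels (for constant $\epsilon$ and small $\delta$), although $O(\log\frac1\alpha)$ suffice without privacy.

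The two threats behind this definition are different. If all the patients but Alice compare notes, they learn every query except those made to Alice. They may still learn a lot about her, since a single answer in a binary search redirects all later queries. The observer at the door learns, in addition, whether Alice was tested. Which of the two is responsible for the cost, and what is the cost for a general class?

Table~\ref{tab} gives the answers. In it, $\Lambda(\alpha)$ is the optimal non-private labeled sample complexity of the class at hand.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
\hline\hline
The adversary sees & Bounds of~\cite{BNS15} & This work (every class)\\
\hline
The hypothesis & $\tO(\frac v\alpha)$ & $\tT(\Lambda(\alpha))$\\
\hline
Also the queries to everyone else & $\tO(\frac v{\alpha\epsilon})$ & $\tT(\Lambda(\alpha))$\\
\hline
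Also all the queries & $\tO(\frac v{\alpha\epsilon})$; $\Omega(\frac1\alpha)$ for thresholds & $\tT\big(\Lambda(\alpha)+\frac{v}{\alpha(e^\epsilon-1)}\big)$\\
\hline\hline
\end{tabular}
\caption{\small Labeled sample complexity of privately learnable classes. The middle column takes $\epsilon\le1$. The lower bounds in the last row need $\delta$ to be small; $\delta\le\frac{v}{256\alpha n}$ suffices for ours, where $n$ is the pool size.}
\label{tab}
\end{table}

\subsection{This Work}

\paragraph{The Observer.} We show that every transcript-private learner with $m$ labels and a pool of size $n$ satisfies
\[
(e^\epsilon-1)\,m+n\delta\ \ge\ \frac{v}{128\alpha}
\]
(Theorem~\ref{thm:lower}). We construct learners with $\tO\big(\Lambda(\alpha)+\frac v{\alpha(e^\epsilon-1)}\big)$ labels (Theorem~\ref{thm:transcript}). So, for constant $\epsilon$ and small $\delta$, there is no class for which choosing the queries saves more than a logarithmic factor over the semi-supervised learner of~\cite{BNS15}. As $\epsilon$ grows, the cost falls like $e^{-\epsilon}$ until it meets the non-private optimum. The term $n\delta$ is also tight up to a logarithmic factor (Claim~\ref{clm:delta}).

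\paragraph{The Other Individuals.} Call a learner \emph{jointly private} if each individual is protected from an adversary that sees the hypothesis and all queries to the others. Our main result is that $\tO(\Lambda(\alpha))$ labels suffice for this, for all $\epsilon>0$ and $\delta\ge0$ (Theorem~\ref{thm:joint}). We assume only that the class has some private PAC learner with the same $\delta$, which is necessary. If that learner uses $n_0$ examples, then our pool has size $\frac1\epsilon\big(O(n_0\log\frac1\alpha)+\poly(\frac v{\alpha\beta})\big)$, where $\beta$ is the failure probability. The number of labels does not depend on $n_0$, $\epsilon$, or $\delta$.

\paragraph{Competing with the Optimum of Each Class.} Hanneke and Yang~\cite{HY15} placed $\Lambda(\alpha)$, up to logarithms, between $v+\min\{s,1/\alpha\}$ and $\min\{s,v/\alpha\}$, where $s$ is the star number, and showed that both ends occur. For instance, over $\mathbb N\times[v]$, the sets of at most $v$ points need about $v/\alpha$ labels. The sets contained in one row $\{i\}\times[v]$ need only $O(v+1/\alpha)$: find a positive example and then query its row. Both classes have dimension $v$ and $s=\infty$.

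To match $\Lambda(\alpha)$ itself we need a finer parameter. We define one, the \emph{local growth number}, by counting concepts on Hamming spheres, and show that it determines $\Lambda(\alpha)$ up to polylogarithmic factors (Corollary~\ref{cor:char}).

\paragraph{The Construction.} Our learner repeatedly halves the error of its current hypothesis. To do so it maintains a \emph{filter}, which is a small region containing most of the mistakes of that hypothesis. A filter learned from about $u$ mistakes is small enough that the next $2u$ mistakes can be found in it with $\tO(\Lambda(\alpha))$ queries. Once $u$ reaches $v$, there are enough mistakes to learn a better hypothesis.

The difficulty is to choose a filter privately from only $u\ll v$ mistakes. The candidate filters form $2^{\tO(u)}$ clusters, which is few enough for the exponential mechanism. But the clusters depend on private data, so we cannot pick representatives. Instead we reweight the candidates by a short iteration, which gives a large weight to good filters and is insensitive to any one individual.

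All our results are for distribution-free learning in the realizable case. The learners need not be computationally efficient. The constants and the powers of the logarithms are large, and we have not tried to reduce them.

\subsection{Related Work}

The closest work is~\cite{BNS15}. We use its main theorem as a black box, and adapt its relabeling argument and its use of secret sub-sampling. Querying through a real-valued filter is from~\cite{BF13}, where private active learners are obtained from active statistical query algorithms. Ghassemi et al.~\cite{GSW16}, Bittner et al.~\cite{B20}, and Schwethelm et al.~\cite{S24} randomize the selection step of particular learning methods in order to protect it, as we do. Liu et al.~\cite{LZCW} apply active learning to a public pool, and Tsitsiklis et al.~\cite{TXX} hide the target, rather than the individuals, from an observer of the queries.

Joint differential privacy is due to Kearns et al.~\cite{KPRU14}. It has been studied for bandits~\cite{SS18}, where recent work also hides each person's exploration from the others~\cite{JB}.

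On the non-private side, our filters relax the disagreement region of Cohn et al.~\cite{CAL94} by allowing a few misses, in the spirit of Zhang and Chaudhuri~\cite{ZC14}. They are built from an orientation of the one-inclusion graph~\cite{HLW94}, similar to those used in list learning~\cite{CP23}. Our reweighting step has the form of symmetric matrix scaling~\cite{KRU14}, and its analysis uses Maurey's sampling argument~\cite{Pisier}. Dagan and Feldman~\cite{DF20} earlier obtained stability by building covers on random subsamples.

\section{Preliminaries}

The generalization bounds that we use are collected in Appendix~\ref{app}.

\paragraph{Notation.} Throughout, $C$ is a class of at least three concepts $X\to\{0,1\}$ with $v=\VC(C)<\infty$, and $0<\alpha\le\frac1{16}$, $0<\beta\le\frac14$. To avoid questions of measurability, $X$ is finite or countable. For a distribution $\mu$ on $X$ we write $\mu(g)=\Ex_{x\sim\mu}[g(x)]$ and $\error_\mu(c,h)=\Pr_{x\sim\mu}[c(x)\ne h(x)]$. We let $a_+=\max\{a,0\}$. The notation $\tO$ hides a fixed power of $\log\frac v{\alpha\beta}$ and nothing else.

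\paragraph{Active Learning.} The input of an active learner is a pool $S=(x_i,y_i)_{i=1}^n$. The learner sees all the $x_i$, and sees $y_i$ only by querying the index $i$. It makes at most $m$ queries on every input, and then outputs a hypothesis $h$. It is an \emph{$(\alpha,\beta,n,m)$-active learner} for $C$ if, for every $c\in C$ and $\mu$, when the $x_i$ are i.i.d.\ from $\mu$ and $y_i=c(x_i)$, we have $\error_\mu(c,h)\le\alpha$ with probability at least $1-\beta$. It is \emph{semi-supervised} if it always queries $1,\dots,m$, and a \emph{PAC learner} if in addition $m=n$.

\begin{defn}
$\Lambda(\alpha)$ is the least $m$ such that $C$ has an $(\alpha,\frac14,n,m)$-active learner for some $n$.
\end{defn}

\paragraph{Privacy.} Let $V(S)$ consist of the output hypothesis and the sequence of queried indices. Let $V_{-i}(S)$ be the same, with all occurrences of $i$ deleted from the sequence.

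\begin{defn}
A learner is \emph{$(\epsilon,\delta)$-transcript-private}~\cite{BNS15} if for all $i$, all pools $S,S'$ that agree outside entry $i$, and all events $F$,
\[
\Pr[V(S)\in F]\le e^\epsilon\Pr[V(S')\in F]+\delta .
\]
It is \emph{$(\epsilon,\delta)$-jointly private} if this holds with $V_{-i}$ in place of $V$, and \emph{$(\epsilon,\delta)$-private}~\cite{BF13} if it holds for the hypothesis alone.
\end{defn}

Each notion implies the next, and they coincide for semi-supervised learners. The pools $S,S'$ need not be consistent with any concept.

\begin{thm}[{\cite[Theorem 4.14]{BNS15}}]\label{thm:bns}
There is a constant $\lambda$ such that the following holds for all $\epsilon\le1$. If $C$ has a $(1,\delta)$-private PAC learner with error $\alpha$, failure probability $\beta$, and $n$ examples, then it has an $(\epsilon,\delta)$-private semi-supervised learner with error $\lambda\alpha$, failure probability $\lambda\beta$, $O(\frac v{\alpha\epsilon}\log\frac1{\alpha\beta})$ labeled examples, and $O(n/\epsilon)$ unlabeled ones.
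\end{thm}

\begin{defn}\label{def:base}
Let $\beta_0=\beta/(2\lceil\log_2\frac1\alpha\rceil)$. A \emph{base learner of size $n_0$} is a $(1,\delta)$-private PAC learner for $C$ with $n_0$ examples, error $\frac\alpha{8\lambda}$, and failure probability $\frac{\beta_0}\lambda$.
\end{defn}

Base learners with $\delta=0$ exist for all finite classes~\cite{KLNRS08}. For $\delta>0$ they exist with size nearly linear in the Littlestone dimension~\cite{MY26}.

\section{A Lower Bound for Transcript-Private Learners}

We change the label of one domain point gradually. An individual can affect the outcome through her label only when she is queried, and transcript privacy limits her effect on exactly this event.

\begin{thm}\label{thm:lower}
Every $(\epsilon,\delta)$-transcript-private $(\alpha,\beta,n,m)$-active learner for $C$ satisfies
$(e^\epsilon-1)m+n\delta\ge\frac v{128\alpha}$.
\end{thm}

\begin{proof}
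Let $v'=\max\{v-1,1\}$. There are points $a_0,\dots,a_{v'}$ and $2^{v'}$ concepts that agree on $a_0$ and realize all labelings of $a_1,\dots,a_{v'}$. For $v\ge2$ take a shattered set. For $v=1$ take two distinct concepts that are not complementary, which exist as $|C|\ge3$. Let $\mu$ give mass $q=8\alpha/v'$ to each of $a_1,\dots,a_{v'}$, and the rest to $a_0$.

For each of these targets, the expected fraction of $a_1,\dots,a_{v'}$ on which the output $h$ errs is at most $\frac18+\frac14$. By averaging, there are a point $a$ among them and two concepts $c_0,c_1$, with $c_y(a)=y$ and equal on the rest of the support, for which the average probability of erring on $a$ is at most $\frac38$.

For $t\in[0,1]$, draw the pool as follows. The points are i.i.d.\ from $\mu$, each copy of $a$ is independently labeled $1$ with probability $t$, and other points are labeled by $c_0$. The function $\phi(t)=\Pr[h(a)=1]$ is a polynomial with $\phi(1)-\phi(0)\ge\frac14$, and
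\[
\phi'(t)=q\sum_{i=1}^n\Big(\Pr[h(a)=1\mid (x_i,y_i)=(a,1)]-\Pr[h(a)=1\mid (x_i,y_i)=(a,0)]\Big).
\]
Let $\pi_i$ be the probability that $h(a)=1$ \emph{and} $i$ is queried, and let $\pi_{i,y}$ be this probability conditioned on $(x_i,y_i)=(a,y)$. The probability that $h(a)=1$ and $i$ is not queried does not depend on $y_i$, so the $i$th summand equals $\pi_{i,1}-\pi_{i,0}$. Transcript privacy gives $\pi_{i,1}\le e^\epsilon\pi_i+\delta$ and $\pi_{i,0}\ge e^{-\epsilon}\pi_i-\delta$. As $\sum_i\pi_i\le m$,
\[
\phi'(t)\le q\big((e^\epsilon-e^{-\epsilon})m+2n\delta\big)\le2q\big((e^\epsilon-1)m+n\delta\big).
\]
Integrating over $t$ yields $(e^\epsilon-1)m+n\delta\ge\frac1{8q}\ge\frac v{128\alpha}$.
\end{proof}

\section{The Local Growth Number}

For a finite $P\subseteq X$ and any $h:X\to\{0,1\}$, let
\[
\FF(P,h)=\big\{\{x\in P:c(x)\ne h(x)\}\ :\ c\in C\big\}
\]
be the family of possible mistake sets of $h$ on $P$. Let $\FF_u(P,h)$ consist of its members of size $u$.

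\begin{defn}
For $0<a\le1$, the \emph{local growth number} of $C$ is
\[
\sigma(a)=\max\big\{u\cdot|\FF_u(P,h)|^{1/u}\ :\ u\in[v],\ \ |P|\le u/a,\ \ h:X\to\{0,1\}\big\}.
\]
\end{defn}

Roughly, there are never more mistake sets of size $u$ than there are $u$-subsets of $\sigma(a)$ points. The case $u=1$ measures stars. The function $\sigma$ is non-increasing, and a shattered set shows that $\sigma(a)\ge v$.

\begin{claim}\label{clm:scale}
If $a'\le a\le1$, then $\sigma(a')\le2e\frac a{a'}\sigma(a)$.
\end{claim}

\begin{proof}
Let $u,P,h$ attain $\sigma(a')$, and let $k=\lfloor u/a\rfloor\ge\frac u{2a}$. We may assume $|P|>k$. A random $k$-subset $P'$ of $P$ contains a given $u$-subset with probability $\binom ku/\binom{|P|}u\ge(\frac k{e|P|})^u\ge(\frac{a'}{2ea})^u$. So some $P'$ has $|\FF_u(P',h)|\ge(\frac{a'}{2ea})^u|\FF_u(P,h)|$.
\end{proof}

We first show that every active learner must pay for local growth.

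\begin{lem}\label{lem:sigma}
$\sigma(\alpha)\le110\ln(e/\alpha)\cdot\Lambda(\alpha)$.
\end{lem}

\begin{proof}
Take a learner with $m=\Lambda(\alpha)$ queries. Fix $P$, $h$, and a family $\FF\subseteq\FF(P,h)$, and let $\mu$ be uniform on $P$. By averaging, we can fix the points of the pool and the coins so that the learner succeeds for $\frac34$ of the targets in $\FF$. Whenever it queries a point of $P$ for the first time, write down whether the answer differs from $h$, and pad with zeros to $m$ bits. This string determines the output. One output has error at most $\alpha$ for at most $\sum_{i\le\alpha|P|}\binom{|P|}i\le(e/\alpha)^{\alpha|P|}$ targets.

If $P$ is a shattered set of size $v$ and $\FF=2^P$, we get $\frac342^v\le2^m(e/\alpha)^{\alpha v}\le2^{m+0.35v}$. Since $m$ is an integer, this implies $m\ge v/2$.

Now let $a=\alpha\ln(e/\alpha)\le1$, let $u,P,h$ attain $\sigma(a)$, and take $\FF=\FF_u(P,h)$. Each string has at most $u$ ones, and $u\le v\le2m$, so there are at most $(2em/u)^u$ strings. Also $(e/\alpha)^{\alpha|P|}\le e^u$. Hence $\frac34|\FF|\le(2e^2m/u)^u$, and $\sigma(a)\le20m$. Claim~\ref{clm:scale} completes the proof.
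\end{proof}

Conversely, small local growth lets us use known mistakes to find new ones. Given all the mistakes but one, we can usually name a short list that contains the missing one.

\begin{lem}\label{lem:list}
Let $u\in[v]$, $|P|\le u/a$, and $h:X\to\{0,1\}$. One can assign to every $B\subseteq P$ a set $\List_P(B)\subseteq P\setminus B$ of size at most $\sigma(a)+u$, so that every $A\in\FF(P,h)$ has fewer than $u$ elements $x$ with $x\notin\List_P(A\setminus\{x\})$.
\end{lem}

\begin{proof}
Form a bipartite graph with left side $\FF(P,h)$ and right side $2^P$, joining $A$ to $A\setminus\{x\}$ for each $x\in A$. Repeatedly delete a left vertex of current degree less than $u$, or a right vertex of current degree at most $\sigma(a)+u$. When a right vertex $B$ is deleted, let $\List_P(B)$ be the set of $x\notin B$ for which the left vertex $B\cup\{x\}$ is still present. If all vertices get deleted we are done, because $x\notin\List_P(A\setminus\{x\})$ only if $A\setminus\{x\}$ was present when $A$ was deleted.

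Otherwise some left vertex $A_0$ survives. We walk in the surviving graph through left vertices $A_1,\dots,A_u$, where $A_t$ is obtained from $A_0$ by replacing $t$ elements with distinct $x_1,\dots,x_t\notin A_0$. The vertex $A_{t-1}$ has at least $u$ neighbors and only $t-1<u$ elements outside $A_0$. So we can fix a neighbor $B$ obtained by removing an element of $A_0$. This $B$ has more than $\sigma(a)+u$ neighbors $B\cup\{x\}$, and at most $t\le u$ of them have $x\in A_0$. Hence there are more than $\sigma(a)$ choices for $x_t$.

We obtain more than $\sigma(a)^u$ sequences $(x_1,\dots,x_u)$, each listing a member of $\FF_u(P\setminus A_0,h)$. This family therefore has more than $\sigma(a)^u/u!\ge(\sigma(a)/u)^u$ members, a contradiction.
\end{proof}

\section{Refining a Filter Privately}\label{sec:refine}

This section presents the main ingredient of our learner, Algorithm \alg{Refine}.

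\paragraph{Parameters.} Let $\Gamma$ be the least power of two that is at least $\Gamma_0v/(\alpha\beta^2)$. Here $\Gamma_0$ is an absolute constant, taken large enough for the numerical inequalities below. Write $\sigma=\sigma(\alpha)$ and
\[
\ell=\log_2\Gamma,\qquad\gamma=\ell^{-2},\qquad T=4\ell,\qquad\rho=\frac\gamma{5T},\qquad\theta=e^{-\Gamma^2},\qquad N=\Gamma^4,\qquad Q=\Gamma^5 .
\]
In this section we fix a hypothesis $h_0$, a number $r\in\{1,\frac12,\frac14,\dots\}$ with $r>\alpha$, a level $u\in[v]$, and a number $\eta\in[\frac1\Gamma,\frac1{400}]$. Let
\[
k=\frac u{\gamma r},\qquad K_u=\frac{u\ell^{14}}r .
\]
Note that $v/r\le\Gamma$, $k\le\Gamma\ell^2$, $K_u\le\Gamma^2$, and $\Gamma^2\le(3/2)^T\le\Gamma^3$. Utility statements refer to a distribution $\mu$ and a target $c\in C$, and assume that $E=\{x:c(x)\ne h_0(x)\}$ has mass at most $r$. Privacy statements assume nothing about the data.

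\subsection{Filters}

A \emph{filter} is a function $g:X\to[0,1]$. We want filters for which both the mass $\mu(g)$ and
\[
\miss(g)=\mu\big(\mathbf 1_E\cdot(1-g)\big)
\]
are small. Let $p_g(x)$ be the number in $[\eta,\frac{399}{400}]$ closest to $g(x)$. Then
\begin{equation}\label{eq:p}
g/2\le p_g\le g+\eta,\qquad 1-p_g\le1-g+\tfrac1{400},\qquad \min\{p_g,1-p_g\}\ge\eta .
\end{equation}
Our learner will query a point $x$ with probability $p_g(x)$, and otherwise trust $h_0$. Accordingly, a \emph{record drawn through $g$} is a pair $(x,\tilde y)$, where $x\sim\mu$, and $\tilde y$ is set to $c(x)$ with probability $p_g(x)$ and to $h_0(x)$ otherwise.

For every $P$ of size at most $k$, fix lists as in Lemma~\ref{lem:list}, with $a=\gamma r$ and $h=h_0$. A \emph{block} is a sequence $U\in X^{k-1}$. Given labels $z\in\{0,1\}^{k-1}$ for it, define a Boolean filter $f_{U,z}$ as follows. If $z$ disagrees with $h_0$ in more than $2u/\gamma$ positions, then $f_{U,z}\equiv0$. Otherwise, let $B$ be the set of points in these positions, and let
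\[
f_{U,z}(x)=1\iff x\in B,\ \text{ or }\ x\notin U\text{ and }x\in\List_{U\cup\{x\}}(B).
\]
For $h\in C$, let $g_h=\Ex_{U\sim\mu^{k-1}}[f_{U,h(U)}]$.

\begin{claim}\label{clm:ideal}
Every $h\in C$ has $\mu(g_h)\le10\sigma r/u$. The target has $\miss(g_c)\le2\gamma r$.
\end{claim}

\begin{proof}
Draw $k$ i.i.d.\ points, and let $P$ be the set they form. Let $x$ be the point in a random position and $U$ the rest. Let $A$ be the set of points of $P$ on which $h$ differs from $h_0$.

We count the positions for which $f_{U,h(U)}(x)=1$. At most $2u/\gamma+1$ of them have $x\in A$. If $x\notin A$, then $x$ occurs once and lies in $\List_P(A)$. So $\mu(g_h)\le(\sigma(\gamma r)+u+2u/\gamma+1)/k$. By Claim~\ref{clm:scale}, $\sigma(\gamma r)\le\sigma(\gamma\alpha)\le2e\sigma/\gamma$. Since $u\le\sigma$, the first bound follows.

Now let $h=c$. By Chebyshev's inequality, $U$ has more than $2u/\gamma$ positions in $E$ with probability at most $\gamma$. This contributes at most $\gamma r$ to $\miss(g_c)$. In the remaining case, if $x\in E$ and $f_{U,c(U)}(x)=0$, then $x$ occurs once and $x\notin\List_P(A\setminus\{x\})$. This holds for fewer than $u$ positions, and contributes at most $u/k=\gamma r$.
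\end{proof}

\subsection{The Algorithm and Its Stability}

Algorithm \alg{Refine} looks for a filter about as good as $g_c$, using the exponential mechanism~\cite{MT07}. With the uniform prior $w_0$, the standard analysis needs about $v$ mistakes among the records, and we can afford only about $u$. Step~3 repairs the prior by moving weight away from candidates that have many similar candidates.

\begin{algorithm}[ht]
\caption{\alg{Refine}}
{\bf Input:} $K_u$ records $(x,\tilde y)$; an array of unlabeled points $x_{s,i}$, for $s\in[Q(k-1)]$ and $i\in[N]$; a sequence $W$ of $\Gamma^{11}$ unlabeled points.
\begin{enumerate}[itemsep=1pt,rightmargin=10pt]
\item A \emph{selection} picks one index $i_s\in[N]$ for each $s$. The selected points, in order, form blocks $U_1,\dots,U_Q$. A \emph{candidate} $\omega$ is a selection together with labels $z_1,\dots,z_Q$ for its blocks, all consistent with one concept in $C$ (a \emph{witness}). Let $\Omega$ be the set of candidates, and let $g_\omega=\frac1Q\sum_{q=1}^Qf_{U_q,z_q}$.
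\item For filters $g,g'$ define
\[
\Delta_W(g,g')=\frac1{|W|}\sum_{x\in W}\big(|g(x)-g'(x)|-\rho\big)_+,\qquad
\kappa(g,g')=e^{-\Gamma^4(\Delta_W(g,g')-2\rho r)_+}.
\]
\item Set $w_0(\omega)=\theta N^{-Q(k-1)}$. For $t=0,\dots,T-1$ set
\[
Z_t(g)=\theta+\sum_{\omega\in\Omega}\kappa(g,g_\omega)\,w_t(\omega),\qquad
w_{t+1}(\omega)=\frac{w_t(\omega)}{\sqrt{Z_t(g_\omega)}} .
\]
\item Let $\loss(g)$ be the sum of $1-g(x)$ over the records with $\tilde y\ne h_0(x)$. Choose $\omega$ with probability proportional to $w_T(\omega)e^{-\loss(g_\omega)}$, and output $g_\omega$.
\end{enumerate}
\end{algorithm}

The output depends on the selected points and cannot be published. It is, however, safe to use in any way that is insensitive to small changes in the filter. Call a non-negative function $\psi$ on filters \emph{$b$-smooth} if $\psi(g)\le e^b\psi(g')$ whenever $\|g-g'\|_\infty\le1/Q$.

\begin{lem}\label{lem:stable}
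Let $g,g'$ be the outputs of \alg{Refine} on two inputs that differ in one record or in one unlabeled point. Then $\Ex[\psi(g)]\le e^2\,\Ex[\psi(g')]$ for every $1$-smooth $\psi$.
\end{lem}

\begin{proof}
Changing a record changes every loss by at most $1$ and affects nothing else, so the bound holds in this case. Assume that an unlabeled point is changed, and mark objects of the second execution with a prime. We first show that for every $b$-smooth $\varphi$,
\begin{equation}\label{eq:exchange}
\sum_{\omega\in\Omega}\varphi(g_\omega)\le\Big(1+\frac{2e^b}{N-1}\Big)\sum_{\omega\in\Omega'}\varphi(g'_\omega).
\end{equation}
This is trivial if the changed point is in $W$, so let it be $x_{s,i}$. The candidates with $i_s\ne i$, and their filters, are the same in both executions. Fix $j\ne i$. Map a candidate with $i_s=i$ to one with $i_s=j$, by selecting $x_{s,j}$ instead and labeling it according to a witness. This map forgets only one label, so it is at most two-to-one. It changes one block, so it moves the filter by at most $1/Q$. Hence the sum of $\varphi$ over $\{i_s=i\}$ is at most $2e^b$ times its sum over $\{i_s=j\}$. Averaging over $j$ proves~\eqref{eq:exchange}.

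Write $w_t(\omega)=w_0\Phi_t(g_\omega)$, where $\Phi_t=\prod_{t'<t}Z_{t'}^{-1/2}$ and $w_0$ is the same constant in both executions. In the norm $\|\cdot\|_\infty$, the function $\ln\kappa$ is $\Gamma^4$-Lipschitz in each argument, and hence so is $\ln Z_t$. As $(T/2+1)\Gamma^4\le Q$, both $\Phi_t$ and $\kappa(g,\cdot)\Phi_t$ are $1$-smooth.

Let $d_t=\sup_g|\ln\Phi_t(g)-\ln\Phi'_t(g)|$. We claim that $|\ln Z_t-\ln Z'_t|\le d_t+6\Gamma^{-4}$. For a change in the array this follows from~\eqref{eq:exchange}, applied in both directions. For a change in $W$ it holds since $\ln\kappa$ moves by at most $\Gamma^4/|W|$. Thus $d_0=0$ and $d_{t+1}\le\frac32d_t+3\Gamma^{-4}$, so $d_T\le6\Gamma^{-4}(3/2)^T\le6/\Gamma$. Finally,
\[
\Ex[\psi(g)]=\frac{\sum_{\omega}(\Phi_T\,e^{-\loss}\,\psi)(g_\omega)}{\sum_\omega(\Phi_T\,e^{-\loss})(g_\omega)} .
\]
The function $e^{-\loss}$ is $1$-smooth because $K_u\le Q$, so both summands are $3$-smooth. By~\eqref{eq:exchange}, the numerator and the denominator each change by a factor of at most $(1+\frac{2e^3}{N-1})e^{6/\Gamma}\le e$.
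\end{proof}

\subsection{Utility Analysis}

Assume now that the array and $W$ are drawn i.i.d.\ from $\mu$. Let $\Delta(g,g')=\mu\big((|g-g'|-\rho)_+\big)$ and $\xi=\rho r/4$. Call a selection, and every candidate that uses it, \emph{typical} if
\[
\mu\Big(\Big|\frac1Q\sum_{q}f_{U_q,h(U_q)}-g_h\Big|\Big)\le\xi\qquad\text{for all }h\in C .
\]
Consider the following two good events.
\begin{enumerate}[label=$E_{\arabic*}$:,itemsep=1pt]
\item At most a $\theta^T$ fraction of the selections are atypical.
\item $|\Delta_W(g_\omega,g_{\omega'})-\Delta(g_\omega,g_{\omega'})|\le\rho r$ for all $\omega,\omega'\in\Omega$.
\end{enumerate}

\begin{claim}\label{clm:events}
$\Pr[E_1\cap E_2]\ge1-2\theta$.
\end{claim}

\begin{proof}
A fixed selection consists of $Q$ i.i.d.\ blocks. For fixed $x$, the functions $U\mapsto f_{U,h(U)}(x)$, for $h\in C$, realize at most $(2Qk)^v$ patterns on $2Q$ blocks (Theorem~\ref{thm:sauer}). By Theorem~\ref{thm:vc}, the probability that some $h$ has deviation above $\xi/2$ at $x$ is at most $4(2Qk)^ve^{-Q\xi^2/32}$. In an atypical selection this happens for a set of $x$ of mass more than $\xi/2$. By Markov's inequality, a selection is atypical with probability at most
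\[
\tfrac8\xi(2Qk)^ve^{-Q\xi^2/32}\le\theta^{2T},
\]
where we used $Q\xi^2\ge\Gamma^3/(80\ell^3)^2$. By Markov's inequality again, $E_1$ fails with probability at most $\theta^T$.

The set $\Omega$ is independent of $W$, and $|\Omega|\le(2N)^{Qk}\le e^{\Gamma^8}$. By Hoeffding's inequality, $E_2$ fails with probability at most $2|\Omega|^2e^{-2\Gamma^{11}\rho^2r^2}\le\theta$.
\end{proof}

Let $M=\exp(4u\ell^{11})$, and note that $4M\theta\le1$. The next two claims show that after Step~3 the total weight is at most $M$, while good candidates have weight $\Omega(1/M)$. The point is that $\ln M$ scales with $u$ rather than with $v$.

\begin{claim}\label{clm:total}
Assume $E_1\cap E_2$. For every $t\le T$, the atypical candidates have $w_t$-weight at most $\theta$, and $w_t(\Omega)\le M$.
\end{claim}

\begin{proof}
A selection has at most $(Qk)^v\le1/\theta$ labelings. So $w_0(\Omega)\le1$, and the atypical candidates have $w_0$-weight at most $\theta^T$. As $Z_t\ge\theta$, their weight never exceeds $\theta^{T/2}\le\theta$.

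Call $A\subseteq\Omega$ a \emph{cluster} if $\kappa(g_\omega,g_{\omega'})=1$ for all $\omega,\omega'\in A$. For $\omega$ in a cluster $A$ we have $Z_t(g_\omega)\ge w_t(A)$, so $w_{t+1}(A)\le\sqrt{w_t(A)}$. By induction, every cluster always has weight at most $1$.

For the analysis only, draw $L=\ell^8$ fresh blocks $Y_1,\dots,Y_L$, and let $\hat g_h=\frac1L\sum_lf_{Y_l,h(Y_l)}$. Each block gives rise to at most $k^{2u/\gamma}+1$ filters. So $\hat g_h$ ranges over at most $(k^{2u/\gamma}+1)^L\le\exp(3u\ell^{11})$ functions as $h$ ranges over $C$. For each fixed $h$, Hoeffding's inequality gives
\[
\Ex\,\mu\big((|\hat g_h-g_h|-\rho/2)_+\big)\le2e^{-L\rho^2/2}=2e^{-\ell^2/800}\le\rho r/8 .
\]
Say that $\hat g$ \emph{covers} $\omega$ if $\mu\big((|\hat g-g_\omega|-\rho/2)_+\big)\le\rho r/2$. A typical $\omega$ with witness $h$ has $\mu(|g_\omega-g_h|)\le\rho r/4$. By Markov's inequality, it is covered by $\hat g_h$ with probability at least $\frac12$.

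Two candidates covered by the same function have $\Delta\le\rho r$, and hence $\Delta_W\le2\rho r$. So the candidates covered by one function form a cluster. The total weight of covered candidates is thus at most $\exp(3u\ell^{11})$, for every $Y_1,\dots,Y_L$. Taking expectations, the typical candidates have weight at most $2\exp(3u\ell^{11})\le M-\theta$.
\end{proof}

\begin{claim}\label{clm:good}
Assume $E_1\cap E_2$. The candidates with $\miss(g_\omega)\le4\gamma r$ have $w_T$-weight at least $\frac1{8eM}$.
\end{claim}

\begin{proof}
Let $\GG_t=\{\omega:\miss(g_\omega)\le3\gamma r+5t\rho r\}$ and $a_t=w_t(\GG_t)$. We must bound $a_T$ from below. We show by induction that
\begin{equation}\label{eq:ind}
8Ma_t\ge(4M\theta)^{(2/3)^t}.
\end{equation}
This suffices, as $(4M\theta)^{(2/3)^T}\ge\theta^{1/\Gamma^2}=1/e$. By Claim~\ref{clm:ideal}, every typical selection labeled by $c$ belongs to $\GG_0$. So $a_0\ge\theta/2$, which is the base case.

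Assume~\eqref{eq:ind} for $t$, which implies $a_t\ge\theta/2$. Let $a'=w_t(\GG_{t+1})\ge a_t$. Since $E$ has mass at most $r$, any two filters satisfy $\miss(g')-\miss(g)\le\rho r+\Delta(g,g')$. Hence $\omega\in\GG_t$ and $\omega'\notin\GG_{t+1}$ have $\Delta>4\rho r$, so $\Delta_W>3\rho r$ and $\kappa\le e^{-\Gamma^4\rho r}\le\theta^2$. It follows that
\[
Z_t(g_\omega)\le\theta+a'+\theta^2M\le5a'\qquad\text{for }\omega\in\GG_t .
\]
Moreover, $Z_t\le\theta+M\le2M$ everywhere. Applying the first bound on $\GG_t$ and the second on $\GG_{t+1}$ gives
\[
a_{t+1}\ge\frac{a_t}{\sqrt{5a'}}\qquad\text{and}\qquad a_{t+1}\ge\frac{a'}{\sqrt{2M}} .
\]
Multiplying the square of the first inequality by the second yields $a_{t+1}^3\ge a_t^2/(8M)$. That is, $8Ma_{t+1}\ge(8Ma_t)^{2/3}$.
\end{proof}

\begin{lem}\label{lem:refine}
Suppose that the records are drawn through a filter $g$, independently of each other and of the unlabeled points. With probability at least $1-1/\Gamma$, the output $g^*$ of \alg{Refine} satisfies
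\[
\mu(g^*)\le11\sigma r/u\qquad\text{and}\qquad\miss(g^*)\le\miss(g)+40\gamma r .
\]
\end{lem}

\begin{proof}
Fix unlabeled points for which $E_1\cap E_2$ holds. This fixes $w_T$. The loss of $g_\omega$ is a sum of $K_u$ i.i.d.\ variables in $[0,1]$ with mean $\nu(\omega)=\mu\big(\mathbf 1_E\,p_g(1-g_\omega)\big)$. Hence
\[
\Ex\,e^{\loss(g_\omega)}\le e^{(e-1)K_u\nu(\omega)},\qquad\Ex\,e^{-\loss(g_\omega)}\le e^{-(1-1/e)K_u\nu(\omega)} .
\]
By~\eqref{eq:p}, $\nu(\omega)\le\miss(g_\omega)\le\miss(g)+2\nu(\omega)$. Call $\omega$ \emph{bad} if it is atypical or $\nu(\omega)>20\gamma r$. A candidate that is not bad satisfies both conclusions, the first by Claim~\ref{clm:ideal}.

Let $D=\gamma rK_u=u\ell^{12}$, so that $8eM\le e^D$ and $\theta\le e^{-11D}$. Consider the $w_T$-weighted average of $e^{\loss(g_\omega)}$ over the candidates of Claim~\ref{clm:good}. Its expectation is at most $e^{7D}$, so it is at most $e^{8D}$ except with probability $e^{-D}$. In that case Jensen's inequality gives
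\[
\sum_\omega w_T(\omega)e^{-\loss(g_\omega)}\ge\frac{e^{-8D}}{8eM}\ge e^{-9D}.
\]
By Claim~\ref{clm:total}, the expected contribution of bad candidates to this sum is at most $\theta+Me^{-12D}\le2e^{-11D}$. So a bad candidate is chosen with probability at most $e^{-D}+2e^{-2D}$. Together with Claim~\ref{clm:events}, this proves the lemma.
\end{proof}

\section{A Generic Construction of Learners with Private Queries}

Assume that $C$ has a base learner of size $n_0$. By Theorem~\ref{thm:bns}, it has a $(1,\delta)$-private semi-supervised learner $\AAA$ with error $\alpha/8$, failure probability $\beta_0$, $m_0\le\Gamma^2$ labeled examples, and $O(n_0)$ unlabeled ones.

Algorithm \alg{FilterLearner} works in phases, and calls $\AAA$ once at the end of each. Every step uses \emph{fresh} entries of the pool, whose positions are fixed in advance.

\begin{algorithm}[ht]
\caption{\alg{FilterLearner}}
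{\bf Setting:} The learner $\AAA$, and a parameter $\eta\in[\frac1\Gamma,\frac1{400}]$.

\smallskip
Let $h_0\equiv0$. For $r=1,\frac12,\frac14,\dots$, as long as $r>\alpha$:
\begin{enumerate}[itemsep=1pt,rightmargin=10pt]
\item Take $Q$ fresh sequences, each of $\lceil\gamma/r\rceil-1$ points. Let $g(x)$ be the fraction of these sequences $U$ for which some concept agrees with $h_0$ on $U$ and differs from $h_0$ on $x$.
\item For $u=1,2,4,\dots$, as long as $u\le v$: run \alg{Refine} at level $u$, on the records returned by \alg{Screen}$(g,u)$ and on fresh unlabeled points, and replace $g$ by its output.
\item Run \alg{Release} on the records returned by \alg{Screen}$(g,v)$, and replace $h_0$ by its output.
\end{enumerate}
Output $h_0$.

\medskip
\alg{Screen}$(g,u)$:
\begin{enumerate}[label=(\alph*),itemsep=1pt,rightmargin=10pt]
\item Take $K_u$ fresh entries, and mark each entry $i$ independently with probability $p_g(x_i)$.
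\item If more than $m_u=4\sigma\ell^{16}+2\eta K_u$ are marked, halt the learner with the all-zero hypothesis.
\item Query the marked entries in order. Return the records $(x_i,y_i)$ for marked entries and $(x_i,h_0(x_i))$ for the others.
\end{enumerate}

\alg{Release}:
\begin{enumerate}[label=(\alph*),itemsep=1pt,rightmargin=10pt]
\item Take $\Gamma^{10}$ fresh batches, each of $m_0$ unlabeled points.
\item Among the labelings $z$ that $C$ realizes on the record points and the batch points together, choose one with probability proportional to $\exp(-\text{number of records that $z$ contradicts})$.
\item Return the output of $\AAA$ on a uniformly random batch, labeled by $z$, and fresh unlabeled points.
\end{enumerate}
\end{algorithm}

Only \alg{Screen} makes queries, and it is called at most $\ell^2$ times. So, on every input, the number of labels and the size of the pool are at most
\begin{equation}\label{eq:cost}
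m=4\ell^{18}\Big(\sigma+\frac{\eta v}\alpha\Big),\qquad n=O\Big(n_0\log\frac1\alpha\Big)+\poly(\Gamma).
\end{equation}

We begin with privacy. The proof of the first claim follows the relabeling argument of~\cite[Lemma 4.1]{BNS15}.

\begin{claim}\label{clm:relpriv}
\alg{Release} is $(\ln81,\delta)$-differentially private in its records and unlabeled points.
\end{claim}

\begin{proof}
For the unlabeled points of Step~(c), this follows from the privacy of $\AAA$. Suppose that a record or a batch point is changed, and let $z^-$ be $z$ without that position. The possible values of $z^-$ are the same in both executions, and each has one or two extensions in each execution. Their total weight is between $1/e$ and $2$ times a quantity that depends only on $z^-$ and the unchanged records. So the probability of $z^-$ changes by a factor of at most $(2e)^2$. Given $z^-$ and the choice of batch, the inputs of $\AAA$ differ in at most one entry. The claim follows, as $4e^3\le81$.
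\end{proof}

The second part of the next lemma says that an execution with $i$ erased could plausibly have been one in which $i$ was never queried. We will need it for joint privacy.

\begin{lem}\label{lem:privacy}
Let $\chi_i=81/\eta$ if entry $i$ is used by \alg{Screen}, and $\chi_i=81$ otherwise. For all pools $S,S'$ that agree outside entry $i$ and all events $F$, \alg{FilterLearner} satisfies
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\Pr[V(S)\in F]\le\chi_i\Pr[V(S')\in F]+\delta$;
\item $\Pr[V_{-i}(S)\in F]\le\chi_i\Pr[V(S')\in F\text{ and $i$ is not queried}]+\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
Entry $i$ is used in a single step. We condition on the execution before that step, which has the same distribution under $S$ and $S'$.

A filter $g$ affects the rest of the execution only through the marks in the next call to \alg{Screen}. By~\eqref{eq:p}, moving $g$ by $1/Q$ changes the probability of any vector of marks by a factor of at most $(1+\frac1{\eta Q})^{\Gamma^2}\le e$. So the probability of any event about the later queries and the output is a $1$-smooth function of $g$. Combining this with Lemma~\ref{lem:stable} and Claim~\ref{clm:relpriv}, we get:
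\begin{quote}
$(*)$ Changing one record or unlabeled point in a call to \alg{Refine} or \alg{Release} changes the probability of any such event by at most a factor of $81$ and an additive $\delta$.
\end{quote}
The same holds for a point used in Step~1, as it moves $g$ by at most $1/Q$. Entries not used by \alg{Screen} are never queried, so both parts hold for them.

Now let $i$ be used by \alg{Screen}. Condition also on the other marks in this call. Let $b$ and $b'$ be the marks of $i$ under $S$ and $S'$. Each value of $b'$ has probability at least $\eta$. Whatever $b$ and $b'$ are, if neither execution halts, then their records differ in at most one place.

For (i), compare each value of $b$ with $b'=b$. Either both executions halt, or they make the same queries in this call and $(*)$ applies.

For (ii), compare a value of $b$ that causes a halt with $b'=b$. Both executions then halt without querying $i$. Compare any other value of $b$ with $b'=0$. Then neither execution halts in this call, the second makes the same queries as the first except for $i$, and $(*)$ applies.

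In both parts, the values of $b$ compared with a given value of $b'$ have total probability at most $1$, which is at most $1/\eta$ times the probability of that value. Summing over $b'$ proves the lemma.
\end{proof}

We turn to utility.

\begin{claim}\label{clm:relutil}
Suppose that $\error_\mu(c,h_0)\le r$, and that \alg{Release} gets $K_v$ independent records drawn through a filter $g$ with $\miss(g)\le r/400$. With probability at least $1-\beta_0-2/\Gamma$, its output has error at most $r/2$.
\end{claim}

\begin{proof}
Write $K=K_v$, so $rK=v\ell^{14}$. Below, ``w.h.p.'' means with probability at least $1-\Gamma^{-2}$. By~\eqref{eq:p}, a record contradicts $c$ with probability at most $r/200$. By the Chernoff bound, w.h.p.\ at most $rK/100$ records do. There are at most $\Gamma^{13v}$ labelings in Step~(b), so w.h.p.\ $z$ contradicts at most $2rK/100$ records. Let $h\in C$ realize $z$. It differs from $c$ on at most $0.03rK$ record points, so w.h.p.\ $\error_\mu(c,h)\le0.3r$ by Theorem~\ref{thm:rel}.

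As $h$ depends on the batches, we pass to a fixed cover. By Theorem~\ref{thm:cover} there is a set $C_0\subseteq C$ of size at most $e^{\Gamma^2}$ such that every concept is within distance $\Gamma^{-4}$ of a member. Let $c'\in C_0$ be such a member for $h$. By Theorems~\ref{thm:sauer} and~\ref{thm:vc}, applied to the differences of pairs of concepts, w.h.p.\ $h$ and $c'$ differ on at most a $2\Gamma^{-4}$ fraction of the batch points. They then differ on at most a $2\Gamma^{-2}$ fraction of the batches.

For a member of $C_0$ and a batch labeled by it, consider the probability, over the coins and unlabeled points of $\AAA$, that $\AAA$ has error above $\alpha/8$ with respect to that member. Its expectation over the batch is at most $\beta_0$. By Hoeffding's inequality and a union bound, w.h.p.\ its average over the $\Gamma^{10}$ batches is at most $\beta_0+1/\Gamma$ for all members of $C_0$, and in particular for $c'$.

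So, except with probability $\beta_0+2/\Gamma$, the output has error at most $\alpha/8+\Gamma^{-4}+0.3r\le r/2$.
\end{proof}

\begin{lem}\label{lem:utility}
\alg{FilterLearner} is an $(\alpha,\beta,n,m)$-active learner for $C$, with $n$ and $m$ as in~\eqref{eq:cost}.
\end{lem}

\begin{proof}
We analyze the algorithm without the halting rule, so that records are drawn exactly as in Section~\ref{sec:refine}, and we count exceeding $m_u$ as a failure. Consider a phase that starts with $\error_\mu(c,h_0)\le r$, as the first phase does.

In Step~1, let $k_0=\lceil\gamma/r\rceil\le1/\alpha$, and let $f$ be the Boolean filter defined by one sequence $U$. Draw $k_0$ points, forming a set $P$, and leave one out as $x$. If $f(x)=1$, then $x$ occurs once and $\{x\}\in\FF_1(P,h_0)$. Hence $\Ex\,\mu(f)\le\sigma/k_0\le\sigma r/\gamma$. Also, $f=1$ on all of $E$ unless $U$ meets $E$, so $\Ex\,\miss(f)\le(k_0-1)r^2\le\gamma r$. By Hoeffding's inequality, except with probability $1/\Gamma$, Step~1 yields $\mu(g)\le2\sigma r/\gamma$ and $\miss(g)\le2\gamma r$.

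By this and Lemma~\ref{lem:refine}, as long as no step has failed, every call \alg{Screen}$(g,u)$ has $\mu(g)\le\frac{2\sigma r}{\gamma u}$. Indeed, after the first call, $g$ comes from \alg{Refine} at a level of at least $u/2$. The expected number of marks is then at most $K_u(\mu(g)+\eta)\le m_u/2$, and the number exceeds $m_u$ with probability at most $e^{-m_u/6}\le1/\Gamma$.

At Step~3 we have $\miss(g)\le(2+40\ell)\gamma r\le r/400$. By Claim~\ref{clm:relutil}, the phase ends with error at most $r/2$. After the last phase the error is at most $\alpha$.

There are $\lceil\log_2\frac1\alpha\rceil$ phases and at most $3\ell^2$ steps and calls in all. The failure probability is therefore at most $\beta/2+6\ell^2/\Gamma$, which is at most $\beta$ since $\beta\ge\Gamma^{-1/2}$.
\end{proof}

We can now determine the price of transcript privacy.

\begin{thm}\label{thm:transcript}
Let $\epsilon>0$ and $\delta\ge0$, and suppose that $C$ has a base learner of size $n_0$. Then $C$ has an $(\epsilon,\delta)$-transcript-private $(\alpha,\beta,n,m)$-active learner with
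\[
m=\tO\Big(\Lambda(\alpha)+\frac v{\alpha(e^\epsilon-1)}\Big),\qquad n=\frac{O(n_0\log\frac1\alpha)+\poly(\frac v{\alpha\beta})}{\min\{\epsilon,1\}} .
\]
Conversely, every such learner whose pool satisfies $n\delta\le\frac v{256\alpha}$ has $m\ge\max\big\{\Lambda(\alpha),\frac v{256\alpha(e^\epsilon-1)}\big\}$.
\end{thm}

\begin{proof}
For $\epsilon<11$, use Theorem~\ref{thm:bns} with privacy parameter $\min\{\epsilon,1\}=\Theta(e^\epsilon-1)$. For $\epsilon\ge11$, run \alg{FilterLearner} with $\eta=\max\{81e^{-\epsilon},1/\Gamma\}\le\frac1{400}$. It is transcript-private by Lemma~\ref{lem:privacy}(i). The bounds follow from Lemmas~\ref{lem:utility} and~\ref{lem:sigma}, since $\eta v/\alpha\le81e^{-\epsilon}v/\alpha+1$. The converse follows from Theorem~\ref{thm:lower} and the definition of $\Lambda$.
\end{proof}

Lemma~\ref{lem:utility} does not use the privacy of $\AAA$. Taking $\AAA$ to return any consistent concept, and $\eta=1/\Gamma$, we get a non-private learner with $\tO(\sigma(\alpha))$ labels for every class of finite VC dimension. With Lemma~\ref{lem:sigma}, this gives the following characterization.

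\begin{cor}\label{cor:char}
$\displaystyle\frac{\sigma(\alpha)}{110\ln(e/\alpha)}\le\Lambda(\alpha)\le O\Big(\sigma(\alpha)\log^{18}\frac v\alpha\Big)$.
\end{cor}

The same learner shows that the condition on $n\delta$ in Theorem~\ref{thm:transcript} cannot be relaxed by more than a logarithmic factor.

\begin{claim}\label{clm:delta}
There is $n_1=O(\frac1\alpha(v\log\frac1\alpha+\log\frac1\beta))$ such that, whenever $\delta\le1$ and $n\delta\ge n_1$, the class $C$ has a $(0,\delta)$-transcript-private $(\alpha,\beta,n,\tO(\Lambda(\alpha)))$-active learner.
\end{claim}

\begin{proof}
Choose $n_1$ random entries and ignore the rest. A given entry is chosen with probability at most $\delta$, which gives privacy. Run the non-private learner above, with error $\alpha/20$ and failure probability $\beta/2$, on i.i.d.\ draws from the chosen entries. Output a concept closest to its hypothesis on these entries. If the learner succeeds, this concept differs from the target on at most an $\alpha/10$ fraction of them, and Theorem~\ref{thm:rel} applies. The number of labels is $\tO(\sigma(\alpha/20))=\tO(\Lambda(\alpha))$, by Claim~\ref{clm:scale} and Lemma~\ref{lem:sigma}.
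\end{proof}

\subsection{Removing the Cost under Joint Privacy}

With $\eta=1/\Gamma$, \alg{FilterLearner} uses a nearly optimal number of labels, but its privacy parameter is about $\ln\Gamma$. We now fill each of its input positions with a secretly chosen member of a larger group. This costs no labels. It does not help against an observer, who learns that an individual was chosen by seeing her queried. It does help against the other individuals.

\begin{thm}\label{thm:joint}
Let $0<\epsilon\le1$ and $\delta\ge0$, and suppose that $C$ has a base learner of size $n_0$. Then $C$ has an $(\epsilon,\delta)$-jointly private $(\alpha,\beta,n,m)$-active learner with
\[
m=\tO(\Lambda(\alpha)),\qquad n=\frac{O(n_0\log\frac1\alpha)+\poly(\frac v{\alpha\beta})}\epsilon .
\]
\end{thm}

\begin{proof}
Set $\eta=1/\Gamma$. Give each input position $s$ of \alg{FilterLearner} its own group of $G_s=1+\lceil\chi_s/\epsilon\rceil$ entries, and choose a uniformly random representative from each group. Run \alg{FilterLearner} on the representatives, and forward its queries to them. The representatives of an i.i.d.\ pool are i.i.d., so accuracy and the bounds on $m$ and $n$ follow from Lemmas~\ref{lem:utility} and~\ref{lem:sigma}.

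Let $S,S'$ agree outside entry $i$, which belongs to group $s$, and fix an event $F$. Condition on the representatives of all other groups. For each member $j$ of group $s$, let $\pi_j$ be the probability that $V_{-i}(S)\in F$ given that $j$ is chosen. For $j\ne i$, this probability is the same under $S'$.

If $i$ is chosen, the adversary's view is the view $V_{-s}$ of \alg{FilterLearner}, with positions renamed by their representatives. If $j\ne i$ is chosen and position $s$ is not queried, it is the view $V$ of \alg{FilterLearner}, renamed in the same way. The two inputs agree outside position $s$, so Lemma~\ref{lem:privacy}(ii) gives $\pi_i\le\chi_s\pi_j+\delta$. Averaging over $j\ne i$,
\[
\Pr[V_{-i}(S)\in F]=\frac{\pi_i+\sum_{j\ne i}\pi_j}{G_s}
\le\Big(1+\frac{\chi_s}{G_s-1}\Big)\frac{\sum_{j\ne i}\pi_j}{G_s}+\delta
\le e^\epsilon\Pr[V_{-i}(S')\in F]+\delta .\qedhere
\]
\end{proof}

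In particular, $\tO(\Lambda(\alpha))$ labels suffice under the definition of~\cite{BF13}. No learner uses fewer than $\Lambda(\alpha)$, so this completes Table~\ref{tab}.

As an example, consider thresholds over $\{0,1\}^d$. This class has $\Lambda(\alpha)=O(\log\frac1\alpha)$ and a pure-private base learner of size $\tO(d/\alpha)$~\cite{KLNRS08}.

\begin{cor}
For every $\epsilon\le1$, thresholds over $\{0,1\}^d$ have an $(\epsilon,0)$-jointly private learner with $\poly(\log\frac1{\alpha\beta})$ labels and a pool of size $\frac d\epsilon\cdot\poly(\frac1{\alpha\beta})$. Every $(\epsilon,0)$-transcript-private learner for this class needs $\Omega(\frac1{\alpha\epsilon})$ labels, however large its pool.
\end{cor}

\appendix

\section{VC Bounds}\label{app}

In the following statements $\mu$ is an arbitrary distribution, and samples are i.i.d.\ from $\mu$.

\begin{thm}[\cite{Sauer}]\label{thm:sauer}
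A class of VC dimension $v$ realizes at most $(n+1)^v$ labelings of any $n$ points.
\end{thm}

\begin{thm}[Vapnik and Chervonenkis; see {\cite[Theorem 4.3]{AB99}}]\label{thm:vc}
Let $H$ be a class of Boolean functions that realizes at most $\Pi$ labelings of any $2n$ points. The probability that the average of some $f\in H$ on a sample of size $n$ differs from $\mu(f)$ by more than $t$ is at most $4\Pi e^{-nt^2/8}$.
\end{thm}

\begin{thm}[{\cite[Theorem B.5]{BNS15}}]\label{thm:rel}
Let $n\ge\frac{48}a\big(10v\log\frac{48e}a+\log\frac5b\big)$. With probability at least $1-b$ over a sample of size $n$, all $c,h\in C$ that differ on at most an $a/10$ fraction of the sample have $\error_\mu(c,h)<a$.
\end{thm}

\begin{thm}[\cite{H95}]\label{thm:cover}
For $0<t\le1$ there is a set $C_0\subseteq C$ of size at most $e(v+1)(2e/t)^v$ such that every $h\in C$ has some $c'\in C_0$ with $\error_\mu(c',h)\le t$.
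\end{thm}

\end{document}
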